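# The Capacity of the Bandit Channel with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $J$ players of a multi-player bandit can exchange messages when each observes only its own Bernoulli rewards and every message must reach every player. We determine the capacity region up to a factor $1-O(\log\log J/\log J)$, uniformly in the number of arms and in their means. The codes are built from a hat-guessing game. When a fixed set of arms pays rewards, they beat every code without feedback by a factor of order $\log J$. We also treat an arbitrary finite multiway channel, of which a large population uses independent copies in freely scheduled groups. There, the normalized all-to-all capacity converges exactly to Shannon's sum-rate outer bound.

**Index Terms.** Multi-player bandits, multiway channels, feedback, hat guessing, random codes.

## I. Introduction

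In a multi-player bandit [4], $J$ players repeatedly choose among $K$ arms with means $\mu_1\ge\dots\ge\mu_K$. A player alone on arm $k$ receives a Bernoulli$(\mu_k)$ reward, and players who share an arm receive $0$. Leading algorithms use deliberate collisions to exchange identifiers, estimates and decisions [5]–[7]. Collisions thus form a communication channel, called the *bandit channel* in [2]. We ask for its capacity.

For two players, [2] derives an achievable rate without feedback and evaluates Shannon's outer bound [8]. Zhang, Miyamoto, Combes and Yang [1] add time sharing and universal decoding, and synchronize two players by exchanging random names. For $J$ players, name exchange becomes all-source multicast, for which [3] gives random codes without feedback and a cut-set bound.

These works leave the capacity open, for a classical reason. The outer bound allows arbitrarily correlated inputs, whereas the players start from independent messages. For $J=K=2$ and $\mu=(1,0)$, the bandit channel is in fact Blackwell's binary multiplying channel: if $x_j$ indicates that player $j$ plays arm 1, then $y_j=x_j-x_1x_2$. The equal-rate capacity of that channel is still unknown [10]. It is at most $0.64628$ bit [9], strictly below Shannon's bound of $0.69424$ bit.

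We show that this obstacle disappears with many players. If player $j$ sends a message of rate $R_j$ to all the others, call $\mathsf T=(J-1)\sum_jR_j$ the *throughput*. With $h$ the binary entropy, define

$$
\Phi=\max\Big\{J\,h\Big(\frac1J\sum_{k<K}s_k\mu_k\Big)-\sum_{k<K}s_kh(\mu_k)\;:\;s\in[0,1]^{K-1},\ \sum_{k<K}s_k\mu_k\le J\Big\}. \tag{1}
$$

We prove that the capacity region is asymptotically the simplex $\mathsf T\le\Phi$. For a fixed list of positive means, possibly followed by arms of mean zero, $\Phi=(\mu_1+\dots+\mu_{K-1})\log J+O(1)$. Table I shows the simplest case.

**Table I.** Throughput when one arm has mean $\mu_1$ and all others have mean $0$.

| Scheme | Throughput |
|---|---|
| Pairwise collision signalling, as in [6], [7] | at most $\mu_1\log2$ |
| Any code without feedback, including those of [1]–[3] | at most $4\mu_1/e$ |
| This work | $(1-o(1))\,\mu_1\log J$ |
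| Any code | at most $\mu_1\log(eJ)$ |

*Our Contributions.*

1. For all $J\ge3$, $K\ge2$ and $\mu$, achievable rates satisfy $\mathsf T\le\Phi$, and all rates with $\mathsf T\le(1-c\log\log J/\log J)\Phi$ are achievable, where $c$ is an absolute constant (Theorem 8). The order of this gap is sharp in the worst case.
2. We determine the throughput without feedback up to a constant factor (Theorem 4). The gain from feedback is unbounded.
3. With shared random codebooks, anonymous players who do not know $\mu$ can approach the same guarantee at equal rates (Corollary 10).
4. For every finite multiway channel, Shannon's sum-rate outer bound gives the limiting all-to-all capacity of a population that uses copies of it in freely scheduled groups (Theorem 11).

In all these results the blocklength tends to infinity before $J$ does.

The constructions borrow several ideas. Concentrating all failures on one event is the principle of Ebert's hat game [11], and our checksum is of Varshamov–Tenengolts type [12]. Indexing pieces of a message by sets of users comes from coded caching [13]. Section V uses Marton's covering argument [14], which also underlies the cooperation facilitator of [15]. It computes indices backwards, as in distributed decode-forward [16].

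*Notation.* Logarithms are natural, $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $0^0=1$. The subscript $-j$ omits coordinate $j$. We ignore the rounding of blocklengths and string sizes.

## II. Bandit Channel and Outer Bounds

Let $J,K\ge2$ and $\mu_1>0$; we do not require $J\le K$. The players hold independent uniform messages $M_j$ of $nR_j$ nats. In each of $n$ rounds, a player chooses an arm as a function of its message, its past rewards, and shared or private randomness. Rates are *achievable* if every player can decode every message with average error probability tending to zero. The capacity region is the closure of the achievable set. A code is *without feedback* if actions do not depend on past rewards. Except in Corollary 10, the players have labels and know $\mu$.

A player who is alone with probability $q$ on an arm of mean $\mu$ observes this event through a Z-channel [6], whose mutual information is
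$$f_\mu(q)=h(\mu q)-q\,h(\mu).$$
It is nondecreasing in $\mu$, since rewards can be discarded at random. Moreover,
$$\mu q\log(1/q)\le f_\mu(q)\le\mu h(q)\le\mu q\log(e/q). \tag{2}$$
The first inequality is $\psi(\mu q)\ge q\psi(\mu)$ for the concave function $\psi(x)=-(1-x)\log(1-x)$. The second holds because the Z-channel is a degraded version of the erasure channel with erasure probability $1-\mu$. In particular, $C_Z(\mu):=\max_qf_\mu(q)\ge\mu/e$.

Idle players will sit on arm $K$. In a *link* on arm $k<K$, a receiver stays on $k$ while a sender chooses between $k$ and $K$. A link has capacity $C_Z(\mu_k)$.

**Lemma 1** (Shannon's outer bound [8]). *On any finite memoryless $J$-user channel, achievable rates satisfy*
$$\mathsf T\le S:=\max_{P_X}\sum_jI(X_{-j};Y_j\mid X_j).$$
*Without feedback, the maximum can be restricted to product laws.*

*Proof.* Fix the randomness of the code at its best value. By Fano's inequality and memorylessness,
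$$n\sum_{i\ne j}R_i-o(n)\le I(M_{-j};Y_j^n\mid M_j)\le\sum_t\big[H(Y_{t,j}\mid X_{t,j})-H(Y_{t,j}\mid X_t)\big].$$
Sum over $j$. Without feedback, the inputs in each round are independent. ∎

We next describe the maximizer in (1). The quantity $m_k$ below is the ideal average number of players on arm $k$.

**Lemma 2** (Optimal loads). *There are $\beta\in(0,1/2]$ and $0\le r\le K-1$ such that, with*
$$m_k=\frac{\mu_k}{\beta},\qquad \phi_k=m_kh(\beta)-h(\mu_k),\qquad g_k=\mu_k\log\frac{1-\beta}{\beta}-h(\mu_k),$$
*the following hold.*

- *(a) $\Phi=J\log\frac1{1-\beta}+\sum_{k<K}g_k^+$. If $g_K>0$, then $g_1\ge\dots\ge g_K$ and $J>K$.*
- *(b) $m_k\ge2$ for $k\le r$, and $\sum_{k\le r}m_k\le J$.*
- *(c) For $k\le r$, $\phi_k=m_kf_{\mu_k}(1/m_k)\le\mu_k\log(eJ)$. Also $\phi_1\ge\dots\ge\phi_r$ and $\sum_{k\le r}\phi_k\ge(1-4/J)\Phi$.*
- *(d) $J\beta\log2\le\Phi\le JC_Z(\mu_1)$.*

*Proof.* Let $s^*$ attain (1), with $s_k^*=0$ when $\mu_k=0$, and set $\beta=\sum_ks_k^*\mu_k/J$. Then $\beta>0$ because $h'(0^+)=\infty$. Also $\beta\le1/2$, since otherwise scaling $s^*$ down would increase the objective.

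The partial derivatives of the objective at $s^*$ are the $g_k$. Hence, for $k<K$, $s_k^*=1$ if $g_k>0$ and $s_k^*=0$ if $g_k<0$. Substituting $h(\beta)=\log\frac1{1-\beta}+\beta\log\frac{1-\beta}\beta$ gives the formula in (a).

For $\mu_k>0$, put $z_k=(1-\mu_k)^{(1-\mu_k)/\mu_k}$. Then $g_k=\mu_k\log\big(z_k(m_k-\mu_k)\big)$ has the sign of $m_k-(\mu_k+1/z_k)$. Since $1-\mu_k\le\log(1/z_k)\le1$, we have $2\le\mu_k+1/z_k\le4$. Thus $g_k>0$ implies $m_k>2$, and $g_k=0$ implies $2\le m_k\le4$.

The ratio $g_k/\mu_k$ is strictly increasing in $\mu_k$. After moving mass between arms of equal mean, we may therefore take $s^*=(1,\dots,1,s,0,\dots,0)$, with $r$ ones and at most one fractional entry $s$. If that entry is present, then $g_{r+1}=0$. By definition,
$$\sum_ks_k^*m_k=J,\qquad\sum_ks_k^*\phi_k=\Phi. \tag{3}$$
This gives (b). If $g_K>0$, all the $g_k$ are positive and ordered, so $J=\sum_{k<K}m_k>2(K-1)\ge K$. This completes (a).

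On the support of $s^*$, the ratios $\phi_k/m_k=f_{\mu_k}(1/m_k)=h(\beta)-\beta h(\mu_k)/\mu_k$ are nonnegative and nonincreasing in $k$, and hence so are the $\phi_k$. By (3), $\Phi/J$ is a weighted average of these ratios. Therefore $\Phi/J\le C_Z(\mu_1)$, and the fractional arm contributes at most $4\Phi/J$ to $\Phi$. The remaining claims follow from (2), which gives $\mu_k\log m_k\le\phi_k\le\mu_k\log(em_k)$ on the support. ∎

**Theorem 3** (Outer bound). *On the bandit channel, $S\le\Phi$.*

*Proof.* Given $P_X$, let $s_k$ be the probability that exactly one player chooses arm $k$. Then $\sum_jH(Y_j\mid X)=\sum_ks_kh(\mu_k)$ and $\sum_j\mathbb EY_j=\sum_ks_k\mu_k$. Bounding each $H(Y_j)=h(\mathbb EY_j)$ by the tangent to $h$ at $\beta$ gives
$$\sum_jI(X_{-j};Y_j\mid X_j)\le J\log\frac1{1-\beta}+\sum_{k\le K}s_kg_k.$$
If $g_K\le0$, Lemma 2(a) finishes the proof. Otherwise $J>K$, so some arm is shared in every round and $\sum_ks_k\le K-1$. Since the $g_k$ are then positive and ordered, $\sum_ks_kg_k\le\sum_{k<K}g_k$. ∎

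**Theorem 4** (Codes without feedback). *Let $\Sigma=\sum_{k\le\min(J,K)}\mu_k$. The supremum of the throughputs achievable without feedback lies between $\Sigma/(3e)$ and $4\Sigma/e$.*

*Proof.* Suppose the players choose independently, player $j$ choosing arm $k$ with probability $p_{jk}$. Put $\lambda_k=\sum_jp_{jk}$. Arm $k$ contributes $\sum_jp_{jk}f_{\mu_k}(q_{jk})$ to the sum in Lemma 1, where $q_{jk}=\prod_{i\ne j}(1-p_{ik})\le e^{1-\lambda_k}$.

The function $q\log(e/q)$ increases on $[0,1]$. By (2), the contribution is thus at most $\mu_k\lambda_k$ if $\lambda_k\le1$, and at most $\mu_k\lambda_k^2e^{1-\lambda_k}$ otherwise. Both are at most $(4/e)\mu_k\min(\lambda_k,1)$. Since $\sum_k\lambda_k=J$, the upper bound follows.

For the lower bound, run parallel links on the best $\min(K-1,\lfloor J/2\rfloor)\ge\min(J,K)/3$ arms, and time-share over all relabellings of the players. Each message is sent directly to each receiver. ∎

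## III. Hat Strategies and Random Codes

To approach $\Phi$, a good arm must hold exactly one player in almost every round. Yet a player who chooses it must be alone with probability only about $1/m_k$. Both are possible if collisions involve large crowds and rarely occur on any given arm. We arrange this by letting each player's action depend on data that *other* players are waiting for.

A *hat strategy* consists of a finite public random variable $U$, independent bits $W_1,\dots,W_J$ that are independent of $U$, and sets $V_j\subseteq[J]\setminus\{j\}$. The bit $W_j$ is the *hat* of player $j$ and may be constant. It is seen by the *audience* $V_j$. Player $i$ chooses its arm as a function of its view $O_i=(U,(W_j:i\in V_j))$. The *information* of player $j$ is
$$I_j=I(W_j;Y_j\mid O_j).$$
A link is the special case in which the sender sees the receiver's hat.

**Lemma 5** (Random codes from hats). *Fix a hat strategy. Suppose that, for each $j$, all members of $V_j$ know a string $w_j$ that is empty or has a fixed rate below $I_j$. Then every $j$ can learn $w_j$, with error probability tending to zero uniformly in the strings. The decoders need not know $\mu$.*

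*Proof.* Draw $U^n$ i.i.d. For each $j$, draw an independent codebook with entries i.i.d. as $W_j$. In round $t$, play the strategy with the $t$-th symbol of the codeword of $w_j$ as the hat of $j$.

For player $j$, the other codewords in use are i.i.d. and independent of its own codebook. It therefore faces a memoryless channel from $W_j$ to $(Y_j,O_j)$, whose mutual information is $I_j$ because $W_j$ is independent of $O_j$. On such a channel, i.i.d. random codes with maximum empirical mutual information decoding achieve every rate below the mutual information [17]. ∎

The next lemma is the core of the construction. It uses abstract seats, which will later be mapped to arms.

**Lemma 6** (Seating game). *Let $0<\varepsilon\le1/10$, let $A\ge\varepsilon^{-3}$ be an integer, and let $m\ge2$. Consider $A$ seats and $G=\lfloor(1-4\varepsilon)Am\rfloor$ players with independent Bernoulli$(1/m)$ hats, each of whom sees all hats but its own. There is a strategy with public randomness in which each player takes at most one seat and the following holds. For each $j$, there is an event $E_j$, determined by the view of $j$ and of probability at least $1-6\varepsilon$, on which $j$ takes a seat and is alone there if and only if $W_j=1$.*

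*Proof.* Call a player *marked* if its hat is 1. Put $\ell=\lceil\varepsilon^2Am\rceil$, so that $2/\varepsilon\le\ell\le2\varepsilon^2Am\le G$. Divide the players into ordered layers with sizes in $[\ell,2\ell)$. There are at most $\varepsilon^{-2}\le\varepsilon A$ layers.

We define the seats layer by layer. Let $F$ be the set of seats not taken by earlier layers. By induction, $F$ depends only on the public randomness and the hats of earlier layers, so everyone in the current layer can compute it. If $|F|<\varepsilon A+1$, this layer takes no seats.

Otherwise, identify $F$ in increasing order with the integers modulo $|F|$. Use the public randomness to give the players of the layer independent uniform nonzero labels $a_j$. Player $j$ takes the seat
$$\sum_{i\ne j}a_iW_i=\sigma-a_jW_j,\qquad\text{where }\sigma=\sum_ia_iW_i,$$
and both sums run over the layer. The left side does not involve $W_j$, so this rule is admissible. The right side shows that all unmarked players meet on seat $\sigma$, while a marked player $j$ sits on $\sigma-a_j\ne\sigma$. Later layers avoid all these seats.

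Let $E_j$ be the intersection of three events:

1. $|F|\ge\varepsilon A+1$;
2. no other marked player of the layer has label $a_j$;
3. some other player of the layer is unmarked.

This event is determined by the view of $j$. On it, $j$ is alone exactly when it is marked.

A layer occupies at most one seat more than its number of marked players. So if event 1 fails, more than $(1-3\varepsilon)A$ players are marked. The number of marked players has mean at most $(1-4\varepsilon)A$ and variance at most $A$. By Chebyshev's inequality, event 1 fails with probability at most $1/(\varepsilon^2A)\le\varepsilon$.

Given event 1, event 2 fails with probability at most $2\ell/(m\varepsilon A)\le4\varepsilon$. Event 3 fails with probability at most $2^{1-\ell}\le\varepsilon$. ∎

The game requires data that many players already know. The next lemma supplies such data. Distinguish one player as the *source*, and call the other $N=J-1$ players *followers*. Fix $1\le L<N$. We assign to each nonconstant hat of a follower one of three types. The audience of a type 0 hat is the source, that of a type 1 hat is one follower, and that of a type 2 hat consists of at most $L$ followers.

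**Lemma 7** (Relaying). *Suppose that, under a time sharing of finitely many hat strategies, the hats of type $i$ have average total information $\Psi_i$. Then the source can send a message to all followers at any rate*
$$R<\min\{\Psi_0,\ \Psi_1/L,\ \Psi_2/J\}.$$

*Proof.* Enlarge each type 2 audience to exactly $L$ followers. Since the hats are independent, no $I_j$ decreases. Now time-share equally over all $N!$ relabellings of the followers. By Lemma 5, one block simultaneously supports all rates below

- $\Psi_0/N$ from the source to each follower;
- $\Psi_1/(N(N-1))$ from each follower to each other follower;
- $\Psi_2/\big(\binom NL(N-L)\big)$ to each follower $j$ from each $L$-set $V\not\ni j$ of followers, for data known throughout $V$.

Cut the message into equal pieces $w_{V,i}$, indexed by the $L$-sets $V$ of followers and by $i\in V$. Deliver it in three steps.

1. The source sends each $w_{V,i}$ to $i$. This needs rate $R/N$ per follower.
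2. Each $i$ sends $w_{V,i}$ to the other members of $V$. This needs rate $(L-1)R/(N(N-1))$ per ordered pair.
3. Each $V$ sends $(w_{V,i})_{i\in V}$ to each follower $j\notin V$. This needs rate $R/\binom NL$ per pair $(V,j)$.

All three rates are supported. Perform the steps for message number $b$ in blocks $b$, $b+1$ and $b+2$, with fresh codebooks in each block. Then $B$ messages take $B+2$ blocks, and the error probability vanishes by a union bound. Take $B$ large. ∎

## IV. Capacity Analysis

Write $\delta_J=\log\log J/\log J$.

**Theorem 8** (Capacity region). *There is an absolute constant $c$ such that, for all $J\ge3$, $K\ge2$ and $\mu$, the capacity region $\mathcal C$ of the bandit channel satisfies*
$$\{R\in\mathbb R_+^J:\mathsf T\le(1-c\delta_J)\Phi\}\ \subseteq\ \mathcal C\ \subseteq\ \{R\in\mathbb R_+^J:\mathsf T\le\Phi\}.$$

*Proof.* The right inclusion is Lemma 1 with Theorem 3. For the left one, we may assume that $J$ exceeds an absolute constant, by increasing $c$. By time sharing between sources, it suffices to give one source the rate $(1-O(\delta_J))\Phi/J$. All implied constants below are absolute. Set
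$$\varepsilon=\frac1{\log J},\qquad A=\lceil\varepsilon^{-3}\rceil,\qquad m_*=\frac{\varepsilon^2J}{A^2},\qquad L=\lceil\varepsilon^2J\rceil.$$
Then $m_*\ge2$ and $\log m_*=(1-O(\delta_J))\log(eJ)$. In the notation of Lemma 2, call an arm $k\le r$ *heavy* if $m_k>Am_*$, and *light* otherwise. We run seating games on disjoint groups of followers. A game with parameter $m$ has at least $(1-5\varepsilon)Am$ players. Unseated and unused players choose arm $K$.

*Heavy arms.* Each heavy arm $k$ gets its own game, with parameter $m_*$. One seat, chosen uniformly by independent public randomness, stands for arm $k$. All other seats stand for arm $K$. The game uses at most $(1-4\varepsilon)m_k$ players.

For each player, with probability at least $(1-6\varepsilon)/A$, its view shows that it is on arm $k$ and is alone exactly when its hat is 1. By (2) and Lemma 2(c), the total information of the game is at least
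$$(1-11\varepsilon)\,m_*f_{\mu_k}(1/m_*)\ge(1-11\varepsilon)\,\mu_k\log m_*\ge(1-O(\delta_J))\,\phi_k. \tag{4}$$

*Light arms.* Divide the light arms, in order, into consecutive batches of $A$ arms, leaving any last incomplete batch unused. A batch whose last arm is $k$ gets a game with parameter $m_k$, and its $A$ arms serve as the seats. This game uses at most $1-4\varepsilon$ times the sum of the loads $m_{k'}$ in the batch. Every seat has mean at least $\mu_k$, so the total information is at least
$$(1-11\varepsilon)\,Am_kf_{\mu_k}(1/m_k)=(1-11\varepsilon)A\phi_k. \tag{5}$$

Since $\phi$ is nonincreasing, $A\phi_k$ is at least the sum of $\phi$ over the next batch, complete or not. This accounts for all light arms except the first $A$. By Lemma 2(c) and (d), those contribute at most
$$A\cdot\beta Am_*\log(eJ)=\beta\varepsilon^2J\log(eJ)=O(\varepsilon)\Phi$$
to $\sum_{k\le r}\phi_k$.

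*Three strategies.* The first strategy runs all these games at once. Each game has at most $A^2m_*\le L$ players, so its hats are of type 2. By Lemma 2(b), the games use at most $(1-4\varepsilon)J\le J-2$ players in total, which leaves the source and one follower free. By (4), (5) and Lemma 2(c), their total information is at least $(1-O(\delta_J))\Phi$.

The second strategy is the same, except that the game using arm 1, if there is one, is suspended. Arm 1 instead carries a link from the source to a free follower. This provides type 0 information $C_Z(\mu_1)$, and lowers our bound on the type 2 information by at most $A\mu_1\log(eJ)$.

The third strategy runs links between followers on the best $\min(r,\lfloor(J-1)/2\rfloor)$ arms. This number is at least $r/2$, because $r\le J/2$. The type 1 information is therefore at least
$$\frac1{2e}\sum_{k\le r}\mu_k\ge\frac{(1-4/J)\Phi}{2e\log(eJ)}\ge\frac{\varepsilon\Phi}6.$$

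*Time sharing.* Let $\tau=12\varepsilon$ and $\theta=\Phi/(JC_Z(\mu_1))$. By Lemma 2(d), $\theta\le1$. Use the three strategies for the time fractions $(1-\tau)(1-\theta)$, $(1-\tau)\theta$ and $\tau$. The suspension costs at most
$$\theta A\mu_1\log(eJ)\le eA\log(eJ)\,\Phi/J=O(\varepsilon)\Phi.$$
Consequently,
$$\Psi_0=(1-\tau)\frac\Phi J,\qquad\Psi_1\ge2\varepsilon^2\Phi\ge L\frac\Phi J,\qquad\Psi_2\ge(1-O(\delta_J))\Phi.$$
Lemma 7 completes the proof. ∎

For a fixed list of positive means, Theorems 4 and 8 show that feedback multiplies the best throughput by a factor of order $\log J$. The error term in Theorem 8 is also of the right order.

**Proposition 9** (Sharpness). *For $\mu=(1,0,\dots,0)$, we have $\Phi\ge\log J$, while achievable rates satisfy $\mathsf T\le\log J-\frac12\log\log J+O(1)$.*

*Proof.* Taking $s_1=1$ in (1) gives $\Phi\ge Jh(1/J)\ge\log J$. Given $P_X$, let $\lambda$ be the mean number of players on arm 1, and let $s$ be the probability that there is exactly one. Then $\lambda\le\min\{J,\,1+(1-s)J\}$. By concavity, the sum in Lemma 1 is at most
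$$\lambda h(s/\lambda)\le s\log(e\lambda/s)\le s\log\lambda+1.$$
If $1-s\le(\log J)^{-1/2}$, this is at most $\log(1+J/\sqrt{\log J})+1$. Otherwise it is at most $\log J-\sqrt{\log J}+1$. ∎

We now return to the setting of [1], where the players are identical and do not know the means.

**Corollary 10** (Anonymous players, unknown means). *Fix $J\ge3$, $K\ge2$ and $R,\eta>0$, and allow shared and private randomness. There is one program, run by all players and independent of $\mu$, with the following property. Whenever $J(J-1)R\le(1-c\delta_J)\Phi(\mu)-\eta$, the players obtain distinct ranks and all decode all $J$ messages of rate $R$, with probability tending to one.*

*Proof.* Each player draws a uniform name from $[\lceil n^{1/8}\rceil]$. For each ordered pair of names $(a,b)$ and each arm $k$, reserve $\lceil\sqrt n\rceil$ rounds in which the players named $a$ or $b$ choose $k$ and the others choose a different arm. This takes $o(n)$ rounds.

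With probability tending to one, the names are distinct, and player $b$ sees no reward in any round reserved for $(a,b)$ exactly when $a$ is another player's name. Sorting the names gives the ranks.

The first-ranked player estimates $\mu$ from its rounds with $a=b$. Since $\Phi$ is uniformly continuous, it can choose a point $\mu'$ of a fixed finite grid such that, with probability tending to one, $\mu'\le\mu$ coordinatewise and $\Phi(\mu')>\Phi(\mu)-\eta$. It announces $\mu'$ to each player bit by bit, by colliding or not in $O(1)$ further slots of the same kind.

The players then run the code of Theorem 8 designed for $\mu'$. Every $I_j$ is at least as large under $\mu$ as under $\mu'$, since rewards can be discarded at random. The decoders of Lemma 5 do not use the means, so the code remains reliable. ∎

## V. General Multiway Channels

The seating game is specific to collisions, but the benefit of a large population is not. Fix any memoryless channel with $d\ge2$ terminals and finite alphabets, and let
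$$S=\max_{P_X}\sum_{i=1}^dI(X_{-i};Y_i\mid X_i).$$
For $d=2$, this is Shannon's outer bound on the sum rate of a two-way channel.

Consider $J$ users, with $J$ a multiple of $d$. In each round they are partitioned into ordered $d$-tuples, and each tuple uses an independent copy of the channel. The schedule of partitions is part of the code and is fixed in advance. Let $C_J$ be the supremum of the common rates at which all users can send independent messages to all the others.

**Theorem 11** (Shannon's bound as a capacity). *There is $\gamma>0$ such that*
$$\frac Sd-O(J^{-\gamma})\le(J-1)C_J\le\frac Sd,$$
*where $\gamma$ and the implied constant depend only on the channel.*

For example, users paired through binary multiplying channels can each receive close to $0.69424$ bit per round, a rate that an isolated pair cannot approach.

For the proof, assume $S>0$ and fix a maximizing law $P_X$. Put
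$$a=S/d,\qquad b=\sum_iH(X_i)-H(X),$$
and let $0<\eta\le a/4$. The next lemma shows that correlating the inputs costs each user about $b$ nats per round in advance, and that the user then recovers this amount.

**Lemma 12** (Correlated inputs). *Suppose that each of $d$ users wants a string $w_i$ of $n(a+b-\eta)$ nats that the other $d-1$ know. There is an index $u$ of $n(b+\eta)$ nats, determined by the strings and by random codebooks, with the following property. If all $d$ users know $u$, then each learns its string in $n$ rounds, with error probability tending to zero uniformly in the strings.*

*Proof.* First assign user $i$ to terminal $i$, and let its string have $n(a_i+b-\eta)^+$ nats, where $a_i=I(X_{-i};Y_i\mid X_i)$. Draw codewords $x_i^n(w_{-i},u)$ with entries i.i.d. as $X_i$, independently for all $i$, $w_{-i}$ and $u$. We use the standard typicality estimates of [18, Ch. 2], with sufficiently small tolerances.

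For the true strings, different values of $u$ give independent $d$-tuples of codewords. For large $n$, each is jointly $P_X$-typical with probability at least $e^{-n(b+\eta/2)}$. So with probability tending to one, some $u$ gives a typical tuple. Choose the first such $u$, or $u=1$ if there is none.

User $i$ transmits $x_i^n(w_{-i},u)$. It then looks for the unique $w_i'$ whose $d$ codewords are jointly typical with its output $y_i^n$. By conditional typicality, the true string passes this test with probability tending to one.

For a wrong $w_i'$, the other $d-1$ codewords played no part in the choice of $u$ or in the transmission. They are independent of each other and of $(u,x_i^n,y_i^n)$. Since
$$\sum_{j\ne i}H(X_j)-H(X_{-i}\mid X_i,Y_i)=a_i+b,$$
they pass with probability at most $e^{-n(a_i+b-\eta/2)}$. A union bound shows that the error probability vanishes.

Finally, split the block into $d$ equal parts and rotate the users through the terminals. This gives every user the rate $a+b-\eta$, with total index rate $b+\eta$. ∎

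*Proof of Theorem 11.* The argument of Lemma 1 gives $J(J-1)C_J\le(J/d)S$. This is the upper bound, and it settles the case $S=0$.

If $S>0$, there are a terminal $i$ and two input vectors with the same $x_i$ that induce different laws of $Y_i$. Changing one coordinate at a time, we may assume that they differ in a single coordinate. Hence any tuple of users can operate a link of some fixed rate $c_0>0$ between any two of its members.

*Reusing the index.* Put $\alpha=a+b-\eta$ and $\rho=(b+\eta)/\alpha$. Then
$$\alpha(1-\rho)=a-2\eta,\qquad\rho\le\rho_0:=\frac{b+a/4}{b+3a/4}<1.$$
Consider a team of $G=d^D$ users indexed by $v\in[d]^D$. Suppose that user $v$ wants a string $w_v^1$ of $n\alpha$ nats that all other members know. A *$k$-line* is a set of $d$ users who differ only in coordinate $k$.

For $k=1,\dots,D-1$, apply Lemma 12 to the strings $w_v^k$ on each $k$-line, with blocklength $n\rho^{k-1}$ and fresh codebooks. For each $v$ on the line, define $w_v^{k+1}$ to be the resulting index. It has $n\rho^k\alpha$ nats, as the next level requires. Nothing has been transmitted so far.

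By induction, $w_v^k$ depends only on the codebooks and on the original strings of the users who agree with $v$ in coordinates $k,\dots,D$. The other users on the $k$-line of $v$ are not among them. They can therefore compute $w_v^k$ from the outset.

The team now transmits in reverse order. First, each $v$ receives $w_v^D$ over a link from a user on its $D$-line. This takes $dn\alpha\rho^{D-1}/c_0$ rounds. Then, for $k=D-1,\dots,1$, each user knows the index $w_v^{k+1}$ of its $k$-line. All $k$-lines run Lemma 12 in parallel, and each $v$ learns $w_v^k$.

The strings at each level are independent of that level's codebooks, so a union bound shows that the error probability vanishes. The number of rounds per nat delivered to each member is at most
$$\frac1{\alpha(1-\rho)}+\frac{d\rho^{D-1}}{c_0}=\frac1{a-2\eta}+O(\rho_0^D). \tag{6}$$

*Forming the teams.* Suppose $G\le J/2$, and let every message have $B$ nats. Cut the message of user $i$ into equal pieces $w_{V,i}$, indexed by the $(G-1)$-sets $V\ni i$. Send each piece to the other members of its set, using $J/d$ parallel links time-shared over all relabellings. This takes at most $dGB/c_0$ rounds.

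Now, in every $G$-set $T$, each member $v$ wants the pieces indexed by $T\setminus\{v\}$, and all other members know them. Serving every $T$ completes the exchange and delivers at most $J(J-1)B$ nats in total. Run $\lfloor J/G\rfloor$ disjoint teams at a time, again time-shared over all relabellings, so that at least $J-G$ users are always in a team. By (6), letting $B\to\infty$ and then $\eta\to0$,
$$\frac1{(J-1)C_J}\le\frac1a+O\Big(\rho_0^D+\frac{d^D}J\Big).$$
Taking $D=\lfloor\frac12\log_dJ\rfloor$ proves the theorem. ∎

## VI. Conclusion

With many players, the all-source multicast capacity region of the bandit channel is asymptotically the simplex $(J-1)\sum_jR_j\le\Phi$. Codes without feedback can miss it by a logarithmic factor, and hat strategies recover the loss. More generally, a large population can create the input correlation that Shannon's outer bound assumes, at vanishing cost.

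These results concern the exchange of long names or statistics. They imply neither a regret bound nor a limit on synchronization itself, which can be achieved without decoding names [3]. Our codes also need very long blocks. Reaching the same rates with blocks of length polynomial in $J$, and finding the exact capacity for fixed $J$, remain open.

## References

[1] R. Zhang, H. Miyamoto, R. Combes, and S. Yang, "An efficient synchronization scheme for distributed bandits," arXiv:2611.09806, 2026.

[2] R. Zhang *et al.*, the 2025 paper introducing the bandit channel, as described in [1] and in [3] (reference [9] there).

[3] R. Zhang, R. Combes, and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[4] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, 2024.

[5] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

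[6] C. Shi, W. Xiong, C. Shen, and J. Yang, "Decentralized multi-player multi-armed bandits with no collision information," in *Proc. AISTATS*, 2020.

[7] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," in *Proc. COLT*, 2022.

[8] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[9] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[10] "New bounds on the equal-rate capacity of the binary multiplying channel," arXiv:2612.48512.

[11] H. W. Lenstra and G. Seroussi, "On hats and other covers," in *Proc. IEEE ISIT*, 2002.

[12] R. R. Varshamov and G. M. Tenengolts, "Codes which correct single asymmetric errors," *Avtomatika i Telemekhanika*, vol. 26, 1965.

[13] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

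[14] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode-forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.
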